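# A short proof of the Dahl–Realfsen theorem on constrained shortest paths in 2-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider shortest paths with a bounded number of arcs in a 2-graph, where each arc advances one or two nodes and the weights are arbitrary real numbers. Suppose that the bound is lowered by one and that the problem stays feasible. By a theorem of Dahl and Realfsen, every optimal path either remains optimal or can be made optimal by complementing one alternating interval in its vector of long arcs. We prove this by cutting that vector between consecutive zeros and counting ones. The proof ends with the classical interchange from matching theory, but it needs no analysis of the symmetric difference of two solutions. The same count shows that the associated polytope is integral for 2-graphs and integer bounds.

**Keywords:** Cardinality constrained shortest path, stable set, exchange argument, polyhedra.

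## 1. Introduction

To approximate a piecewise linear curve by one with fewer breakpoints, one may look for a shortest path with at most $k$ arcs in an acyclic graph. Dahl and Realfsen [5] studied this problem with particular attention to *2-graphs*, which model the case where no two consecutive breakpoints may be discarded. Their algorithm COMB lowers the bound on the number of arcs one unit at a time. It rests on their main theorem [5, Theorem 4.2], which says that each step requires a change on only one interval. (A journal version appeared as [6]. Our numbering and comparisons refer to the preprint [5].)

The proof in [5] starts from optimal solutions for two consecutive bounds. After treating a special case, it splits the set where they differ into intervals. It then removes the even intervals one by one, and cancels odd intervals in pairs until a single one is left.

A shorter proof is available from matching theory, since the solutions may be regarded as matchings in a path. Following Berge [2], one describes the components of the symmetric difference of two matchings and finds an augmenting path among them. Interchanging the matchings along that path gives the optimality argument behind the Hungarian method, see [8, Section 17.2]. This is the simplest earlier proof that we know, and the closest to ours. Related results on optima of consecutive sizes are known for maximum-scoring segment sets (Csűrös [4], see also [7, Lemma 10]) and for paths in concave Monge graphs [3, Lemma 4.4]. Greedy complementation of alternating intervals is also familiar from programming contests, for instance from the task *Backup* of the 2007 Asia-Pacific Informatics Olympiad.

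In this note we keep the classical interchange and dispense with the symmetric difference. We partition the indices using the given solution alone, and the properties needed for the interchange then hold by definition. The parts are essentially the intervals that COMB scans. In [5] they are introduced after the theorem and play no role in its proof. Our contribution is to observe that they prove it.

Section 2 sets up the problem. Section 3 contains the proof and compares it with the matching argument. In Section 4 we use the same lemma to recover the integrality result for 2-graphs in [5]. No result from the cited works is used in the proofs.

A few words on notation. Throughout, $n\ge 2$ and $J=\{0,\dots,n-2\}$. An *interval* is a set of consecutive integers. For $\mathbf y\in\{0,1\}^J$ we write $|\mathbf y|$ for the number of ones in $\mathbf y$, and we call $\mathbf y$ *stable* if it has no two consecutive ones.

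## 2. Paths in 2-graphs and stable vectors

The 2-graph $T_n=(V,E)$ has nodes $0,\dots,n$, *short* arcs $(i,i+1)$ for $0\le i\le n-1$, and *long* arcs $(i,i+2)$ for $i\in J$. Each arc $(i,j)$ has a real weight $c_{i,j}$. By a *path* we mean a directed path from $0$ to $n$. We seek a path of least weight among those with at most $k$ arcs, where $k$ is an integer.

We recall the reformulation used in [5]. Given a path, put $y_i=1$ if it skips node $i+1$, that is, if it uses the arc $(i,i+2)$, and put $y_i=0$ otherwise. A path may skip any set of inner nodes no two of which are consecutive. Hence paths correspond bijectively to stable vectors. With $y_{-1}=y_{n-1}=0$, the incidence vector $\mathbf x$ of the path is

$$x_{i,i+2}=y_i,\qquad x_{i,i+1}=1-y_{i-1}-y_i. \tag{2.1}$$

The path has $n-|\mathbf y|$ arcs. Up to a constant its weight is $\mathbf d^T\mathbf y$, where $d_i=c_{i,i+2}-c_{i,i+1}-c_{i+1,i+2}$. So the problem becomes

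$$\mathrm{ILP}_k:\qquad \min\{\mathbf d^T\mathbf y:\ \mathbf y\text{ stable},\ |\mathbf y|\ge n-k\}. \tag{2.2}$$

It is feasible precisely when $k\ge\lceil n/2\rceil$. In what follows $\mathbf d\in\mathbb R^J$ is arbitrary.

## 3. Blocks and optimal solutions

Let $\mathbf z$ be stable. Cut $J$ between $j$ and $j+1$ whenever $z_j=z_{j+1}=0$. We call the resulting intervals the *blocks* of $\mathbf z$. For example, the bars below mark the cuts of $\mathbf z$, and $\mathbf w$ is another stable vector:

$$\begin{array}{rc|c|c|c}
\mathbf z= & 1\,0 & 0 & 0\,1\,0\,1\,0 & 0\,1\\
\mathbf w= & 0\,1 & 0 & 1\,0\,1\,0\,1 & 0\,1
\end{array}$$

Here $\mathbf w$ has more ones than $\mathbf z$ on the third block. The lemma says that such a block always has the form shown.

**LEMMA 3.1.** *Let $\mathbf z$ and $\mathbf w$ be stable with $|\mathbf z|<|\mathbf w|$. Then $\mathbf z$ has a block $I$ on which $\mathbf z$ reads $0\,1\,0\cdots 0$ and $\mathbf w$ reads $1\,0\,1\cdots 1$ (possibly $|I|=1$). Interchanging the two vectors on $I$ turns $\mathbf z$ and $\mathbf w$ into stable vectors $\mathbf y$ and $\mathbf u$, respectively, with*

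$$\mathbf y+\mathbf u=\mathbf z+\mathbf w,\qquad |\mathbf y|=|\mathbf z|+1,\qquad |\mathbf u|=|\mathbf w|-1. \tag{3.1}$$

*Proof.* On some block $I$, the vector $\mathbf z$ has $t$ ones and $\mathbf w$ has more. As $\mathbf z$ has no two consecutive zeros in $I$, we have $|I|\le 2t+1$. As $\mathbf w$ has no two consecutive ones, we have $|I|\ge 2t+1$. Equality forces the two patterns, and (3.1) follows. The interchange could create consecutive ones only across a cut. But there one of the two entries comes from $\mathbf z$, so it is zero. □

The theorem of Dahl and Realfsen now follows from one comparison of weights.

**THEOREM 3.2.** *Let $m>\lceil n/2\rceil$, so that $\mathrm{ILP}_{m-1}$ is feasible, and let $\mathbf z$ be any optimal solution of $\mathrm{ILP}_m$.*

*(a) If $|\mathbf z|>n-m$, then $\mathbf z$ is optimal in $\mathrm{ILP}_{m-1}$.*

*(b) If $|\mathbf z|=n-m$, then there are an optimal solution $\mathbf y$ of $\mathrm{ILP}_{m-1}$ and a block $\{l,\dots,r\}$ of $\mathbf z$ such that*

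- *(i) $y_j=z_j$ for $j<l$ and for $j>r$;*
- *(ii) $y_j=1-z_j$ for $l\le j\le r$;*
- *(iii) for $l\le j\le r$, we have $y_j=1$ exactly when $j-l$ is even.*

*Proof.* In case (a), $\mathbf z$ is feasible in $\mathrm{ILP}_{m-1}$ and optimal in its relaxation $\mathrm{ILP}_m$.

In case (b), apply Lemma 3.1 to $\mathbf z$ and an optimal solution $\mathbf w$ of $\mathrm{ILP}_{m-1}$. Then $\mathbf y$ satisfies (i)–(iii). By (3.1), $\mathbf y$ is feasible in $\mathrm{ILP}_{m-1}$ and $\mathbf u$ is feasible in $\mathrm{ILP}_m$. Therefore

$$\mathbf d^T\mathbf y=\mathbf d^T\mathbf w+(\mathbf d^T\mathbf z-\mathbf d^T\mathbf u)\le \mathbf d^T\mathbf w,$$

and $\mathbf y$ is optimal. □

**Remark.** The statement in [5] writes $x_j$ for $z_j$, leaves the feasibility of $\mathrm{ILP}_{m-1}$ implicit, and does not separate the two cases. In case (a), properties (i)–(iii) hold with $\mathbf y=\mathbf z$ and an empty interval, and one cannot in general ask for more. Indeed, for $n=m=2$ and $d_0=0$, the vector $\mathbf z=(1)$ is optimal in $\mathrm{ILP}_2$ and is the only feasible solution of $\mathrm{ILP}_1$. Thus Theorem 3.2 is the full result of [5], with this degenerate case made explicit.

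**Comparison with the matching argument.** Written out for $\mathrm{ILP}_m$, the classical proof has four steps.

1. Split $\{j:z_j\ne w_j\}$ into maximal intervals, and show that both vectors alternate on each of them.
2. Show that both vectors vanish at the indices adjacent to each such interval.
3. Find an interval on which $\mathbf w$ has more ones, and determine the two patterns by counting.
4. Interchange the vectors on that interval and compare weights.

Steps 1 and 2 form the structure lemma for symmetric differences. In our proof they are replaced by the definition of a block, and only the count and the interchange remain. The entries of $\mathbf w$ outside $I$ are never examined. The classical proof is already short, so the saving over it is modest. The saving over [5] is larger, since the special case and both cancellation procedures disappear as well.

Our partition also does not depend on the unknown optimum $\mathbf w$, so the proof directly lists the candidates for COMB. Complementing $\mathbf z$ on any block that reads $0\,1\,0\cdots 0$ gives a stable vector with one additional one. In case (b), a cheapest of these vectors is therefore optimal in $\mathrm{ILP}_{m-1}$.

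## 4. Integrality for 2-graphs

For an integer $k$, let $M(k)$ be the polytope of nonnegative flows $\mathbf x\in\mathbb R^E$ of value one from $0$ to $n$ in $T_n$ that satisfy $\sum_{e\in E}x_e\le k$. The bounds $x_e\le 1$ hold automatically, as $T_n$ is acyclic.

The integrality of $M(k)$ is derived in [5, Corollary 3.6] from a description of the edges of the path polytope. It can also be read off from Lemma 3.1 by levelling the lengths of paths. That device is standard for $k$-link path problems, see [1].

**COROLLARY 4.1.** *For the 2-graph $T_n$ and any integer $k$, each vertex of $M(k)$ is the incidence vector of a path with at most $k$ arcs.*

*Proof.* A vertex $\mathbf x$ is rational, so $N\mathbf x$ is an integral flow of value $N$ for some positive integer $N$. Follow arcs with positive flow from $0$ to $n$, subtract the path found, and repeat. Since $T_n$ is acyclic, this writes $N\mathbf x$ as a sum of incidence vectors of $N$ paths. Choose such a representation for which the sum of the squared lengths (numbers of arcs) is least.

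Suppose that two of the lengths differ by at least two, and apply Lemma 3.1 to the corresponding stable vectors. By (2.1) and (3.1), the two new paths have the same sum of incidence vectors as the old ones. The longer path has lost an arc and the shorter one has gained an arc. This lowers the sum of squares, a contradiction.

Hence the lengths differ by at most one. Their mean is $\sum_e x_e\le k$, so none of them exceeds the integer $k$. Thus $\mathbf x$ is an average of incidence vectors of paths that lie in $M(k)$. Being a vertex, it equals each of them. □

## 5. Conclusions

Cutting a solution between consecutive zeros reduces the Dahl–Realfsen theorem to a count on one block, followed by one interchange. The cuts are exactly the constraints $y_j+y_{j+1}\le 1$ that are slack at the given solution, which explains why the interchange preserves stability. For 2-graphs, this one lemma justifies the step of the algorithm COMB and gives the integrality of $M(k)$. The description in [5] of the vertices of the corresponding polytope for general acyclic graphs is a separate result, which we have not addressed.
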